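\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Exact thermal shortcuts for Brownian particles in polynomial traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a harmonic trap, the bath temperature alone can drive an overdamped Brownian particle between two equilibrium states in finite time, because only finitely many variances have to be tuned. In an anharmonic trap, infinitely many relaxation modes must be cancelled at once. We prove that this is possible in every confining polynomial potential of degree at least four on the line, whatever its symmetry or number of wells. The target temperature only has to lie strictly between the temperature bounds and outside a discrete set, which is empty for pure powers. The connection time is bounded independently of the initial temperature. A fastest protocol exists, but no protocol with finitely many constant stages makes the connection. The harmonic trap turns out to be a singular limit. For fixed temperature bounds and any even $p\ge4$, the minimum time in the trap $kx^2/2+gx^p/p$ diverges as $g\to0^+$, although it is finite at $g=0$. For the two-dimensional oscillator, an arbitrarily weak coupling $gx^2y^2/2$ with $g>0$ forbids every finite-time connection between different equilibrium states by bounded protocols.
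\end{abstract}

\section{Introduction}

A shortcut is a protocol that takes a system to a prescribed state in finite time, whereas free relaxation only approaches that state \cite{review}. For Brownian particles, very general states can be connected if the whole potential can be reshaped \cite{taming}. The problem is much more rigid when the potential is fixed and the only control is the bath temperature, which can be varied in the laboratory by random forcing \cite{martinez}.

Building on Ref.~\cite{prados}, Patr\'on, Prados and Plata \cite{PPP} found the thermal brachistochrone, that is, the fastest temperature protocol between two equilibrium states, for a $d$-dimensional harmonic trap. It consists of at most $d$ stages at the extreme temperatures. Its duration is discontinuous in the trap: an infinitesimal anisotropy costs a finite extra time. They suggested that their results might extend to non-harmonic confinement. The later work on exact thermal connections that we know of remains harmonic \cite{pires,dissipation}. In other potentials, temperature has been used to suppress slow modes \cite{galraz,mpemba}, which accelerates relaxation without completing it.

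Beyond the harmonic case, it is not clear that there is any connection to optimise, since one function of time has to steer an entire probability density. We prove the following results for overdamped dynamics and bounded temperatures.
\begin{enumerate}
\item In every confining polynomial potential of degree at least four on the line, an exact connection exists for all target temperatures that lie strictly between the bounds and outside a discrete set (Theorem~\ref{thm:main}). This extends to $d$ uncoupled directions for almost all widths of the trap (Corollary~\ref{cor:d}).
\item In these one-dimensional traps the brachistochrone then exists, and it never consists of finitely many bangs (Theorem~\ref{thm:optimal}).
\item The price of a weak anharmonicity can be infinite. The minimum time diverges when a term $gx^p$ added to the one-dimensional oscillator tends to zero (Theorem~\ref{thm:1d}). It equals infinity when a term $gx^2y^2/2$, $g>0$, is added to the two-dimensional one (Theorem~\ref{thm:2d}).
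\end{enumerate}

The closest mathematical results concern parabolic equations with a scalar bilinear control \cite{BM,ABCU,ABCU2}, including Fokker--Planck equations on an interval. There, a lower bound on the coupling of the control to every mode is a hypothesis, which is checked for particular control profiles. We borrow the moment method of Ref.~\cite{FR} and the quadratic iteration of Ref.~\cite{ABCU}. In the thermal problem, however, no profile can be chosen. The couplings are the overlaps of the energy with the relaxation modes, and they are neither explicit nor bounded below by a power.

Most of our work goes into these overlaps. Fast modes are treated by integration in the complex plane, in the spirit of Landau's method for semiclassical matrix elements \cite[\S51]{LL}. For pure powers, the remaining modes are treated by counting sign changes. For all other polynomials, we continue the spectrum to complex temperatures, following an idea familiar from the quartic oscillator \cite{BW,EG}.

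The model is presented in Sec.~\ref{sec:model}. Exact protocols are built in Sec.~\ref{sec:exact}, and the fastest ones are examined in Sec.~\ref{sec:optimal}. Section~\ref{sec:almost} deals with almost harmonic traps, and Sec.~\ref{sec:discussion} discusses what is left open. Two asymptotic analyses are given in the appendices.

\section{The Model}\label{sec:model}

With the friction coefficient and Boltzmann's constant set to unity, the position $X_t$ and its density $P$ obey
\begin{equation}\label{eq:langevin}
dX_t=-\nabla U(X_t)\,dt+\sqrt{2T(t)}\,dB_t,\qquad
\partial_tP=\nabla\cdot(P\nabla U)+T(t)\nabla^2P ,
\end{equation}
where $B$ is a standard Brownian motion. The equilibrium state is $\pi_T=e^{-U/T}/Z(T)$. A \emph{protocol} is a measurable function $T(t)$ with values in $[T_{\min},T_{\max}]$. Throughout,
\[
0\le T_{\min}<T_f<T_{\max}<\infty,\qquad T_0>0,\qquad T_0\ne T_f .
\]
A protocol makes the \emph{connection} in time $t_f$ if it takes $\pi_{T_0}$ at $t=0$ exactly to $\pi_{T_f}$ at $t=t_f$. The infimum of such times is $t^*$, with $t^*=\infty$ if there are none. The letters $c,C$ denote positive constants that may change from line to line.

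A \emph{polynomial trap} is a real polynomial $U$ on the line, of even degree $p\ge4$, with positive leading coefficient. After an affine change of $x$ and a rescaling of time, we may assume that $U=2x^p/p+O(x^{p-2})$ at infinity and $U(0)=0$. The trap is \emph{symmetric} if $U$ is then even, and a \emph{pure power} if $U=2x^p/p$. We put
\[
m=p-1,\qquad \rho=\frac{p}{2m}<1 .
\]

The operator $-T\partial_x^2+U'\partial_x$ has simple eigenvalues $0=\Lambda_0<\Lambda_1(T)<\cdots$, with real eigenfunctions $\phi_n$ orthonormal in $L^2(\pi_T)$. In a symmetric trap, odd modes are never excited. We therefore call \emph{active} the modes with even $n\ge2$ if $U$ is symmetric, and all those with $n\ge1$ otherwise. The overlaps with the energy, and the set of exceptional temperatures, are
\begin{equation}\label{eq:overlap}
c_n(T)=\int U\phi_n\pi_T\,dx,\qquad
\mathcal E(U)=\{T>0:\ c_n(T)=0\text{ for some active }n\}.
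\end{equation}

It is convenient to scale the temperature out. Let
\begin{equation}\label{eq:scaling}
\epsilon=T^{-1/p},\qquad V(x)=\epsilon^pU(x/\epsilon),\qquad W=\tfrac12V'=x^m+O(x^{m-2}).
\end{equation}
In the scaled variables the generator is $L=\partial_x^2-V'\partial_x$, with rates $\lambda_n=T^{2/p-1}\Lambda_n$. We keep the name $\phi_n$ for its eigenfunctions. The operator $-L$ is unitarily equivalent to $H=A^*A=-\partial_x^2+W^2-W'$, where $A=\partial_x+W$. For $n\ge1$ and $\lambda=\lambda_n$, the functions $F=e^{-V}\phi_n'$ and $\psi=e^{V/2}F$ solve
\begin{equation}\label{eq:F}
F''+V'F'+\lambda F=0,\qquad -\psi''+(W^2+W')\psi=\lambda\psi .
\end{equation}
Up to factors, these $\psi$ are all the eigenfunctions of $AA^*$. With $Z_V=\int e^{-V}dx$, integration by parts gives
\begin{equation}\label{eq:norm}
\int\psi^2dx=\lambda Z_V,\qquad \int V'F\,dx=\lambda Z_V\,c_n/T .
\end{equation}

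We use three classical facts about polynomial Schr\"odinger operators.
\begin{itemize}
\item[(F1)] The Bohr--Sommerfeld rule $\int(\lambda_n-W^2+W')_+^{1/2}dx=(n+\frac12)\pi+o(1)$ holds \cite{fedoryuk,HR}. Hence $\lambda_n\asymp n^{1/\rho}$ and $\lambda_{n+1}-\lambda_n\to\infty$.
\item[(F2)] At constant $T>0$ and for each $t>0$, the transition density divided by $\pi_T$ lies between two positive constants, uniformly in both endpoints \cite[Secs.~3 and 6]{DS}. In particular, $\|\phi_n\|_\infty\le C_te^{\lambda_nt}$ for every $t>0$.
\item[(F3)] Consider $\psi''=(x^{2m}+\cdots)\psi$ with complex lower-order coefficients. In each sector $|\arg x-j\pi/p|<\pi/(2p)$ there is a decaying solution, unique up to a factor. It can be chosen entire in $x$ and in the coefficients. It has its Liouville--Green (WKB) form at infinity in closed subsectors of $|\arg x-j\pi/p|<3\pi/(2p)$, locally uniformly in the coefficients \cite[Ch.~2]{sibuya}.
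\end{itemize}

\section{Exact thermal protocols for polynomial traps}\label{sec:exact}

\begin{theorem}\label{thm:main}
Let $U$ be any polynomial trap.
\begin{enumerate}
\item[(i)] The set $\mathcal E(U)$ has no accumulation point in $(0,\infty)$. It is empty if $U$ is a pure power.
\item[(ii)] If $T_f\notin\mathcal E(U)$ and $T_{\min}<T_f<T_{\max}$, there is a time $t_f<\infty$ such that every $\pi_{T_0}$ is connected to $\pi_{T_f}$ in time $t_f$ by a $C^\infty$ protocol.
\end{enumerate}
\end{theorem}

Part (i) is proved in Secs.~\ref{sec:power} and \ref{sec:general}, and part (ii) in Sec.~\ref{sec:protocol}. Both rest on the following estimate, which is proved in Appendix~\ref{app:fast}.

\begin{proposition}\label{prop:fast}
For every polynomial trap there are $n_0$ and $C$ such that $|c_n(T)|\ge\exp(-C\lambda_n^\rho)$ for all active $n\ge n_0$. The constants are uniform for $T$ in compact subsets of $(0,\infty)$.
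\end{proposition}

\subsection{Pure powers}\label{sec:power}

Here $V=2x^p/p$ at all temperatures. Write $\mu_j=\lambda_{2j}$, and let $\gamma_j$ be the overlap of $x^2$ with $\phi_{2j}$. Since $-Lx^2=2pV-2$, we have to prove that $\gamma_j\ne0$ for every $j\ge1$. For $k\ge1$, put $f_k=(-L)^kx^2$ and
\begin{equation}\label{eq:uk}
u_k(t,x)=(e^{tL}f_k)(x)=\sum_{j\ge1}\gamma_j\mu_j^ke^{-\mu_jt}\phi_{2j}(x),\qquad g_k(t)=u_k(t,0).
\end{equation}
The function $g_k$ is analytic for $t>0$. It is not identically zero, because $\phi_{2j}(0)\ne0$. We bound its number $S_k$ of sign changes on $(0,\infty)$ from both sides.

\emph{Lower bound.} The polynomial $f_k$ has degree $2+k(p-2)$, and all its exponents are congruent to this degree modulo $p$. Thus $g_k(0)=f_k(0)=0$ unless $k\equiv1\pmod{p/2}$. Also, $g_{k+1}=-g_k'$ and $g_k(\infty)=0$. Rolle's theorem gives $S_{k+1}\ge S_k$, and $S_{k+1}\ge S_k+1$ when $g_k(0)=0$. For $k=1+lp/2$ with $l\in\mathbb N$, it follows that
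\begin{equation}\label{eq:Slower}
S_k\ge l(p/2-1)=N-1,\qquad N=(\deg f_k)/p .
\end{equation}

\emph{Upper bound.} By Proposition~\ref{prop:fast}, there are arbitrarily large $M$ with $\gamma_M\ne0$. Fix one, and let $M'$ be the number of $j\le M$ with $\gamma_j\ne0$. At $t_k=k/\mu_M$, the weight $\mu^ke^{-\mu t_k}$ is the $k$th power of a function with a strict maximum at $\mu=\mu_M$. By (F2) and dominated convergence, the term $j=M$ dominates the series \eqref{eq:uk} at $t=t_k$ as $k\to\infty$. For large $k$, therefore, $g_k(t_k)\ne0$ and $u_k(t_k,\cdot)$ has at least $M$ sign changes on $(0,\infty)$, as does $\phi_{2M}$.

The polynomial $f_k$ has at most $N+1$ terms. By Descartes' rule, it has at most $N$ sign changes on $(0,\infty)$. The transition kernel of the diffusion $|X_t|$ is totally positive \cite{KM}. Such a kernel never increases the number of sign changes, and when it preserves this number it also preserves the order of the signs \cite[Ch.~5]{karlin}. Each sign change of $t\mapsto u_k(t,0)$ thus removes at least one sign change in $x$. Consequently, $g_k$ has at most $N-M$ sign changes on $(0,t_k)$.

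Next, apply to $g_k$ the $M'-1$ operators $\partial_t+\mu_j$ with $j<M$ and $\gamma_j\ne0$. Only terms with $j\ge M$ survive. For large $k$, the first of them dominates on all of $[t_k,\infty)$, so the result has no zero there. By Rolle's theorem, $g_k$ has at most $M'-1$ zeros in that interval.

Together with Eq.~\eqref{eq:Slower}, this gives $N-1\le N-M+M'-1$. Hence $M'=M$, and $\mathcal E(U)$ is empty. \qed

\subsection{General polynomial traps}\label{sec:general}

We show that a mode decoupled at all temperatures would force an exact formula for a sum of relaxation rates. That formula is incompatible with the following lemma, proved in Appendix~\ref{app:low}. A critical point $x_c$ has \emph{order} $r$ if $U-U(x_c)$ vanishes there to order exactly $r$.

\begin{lemma}\label{lem:low}
Fix $n$. Every sequence $T\to0$ has a subsequence along which $\Lambda_n(T)=\mu\,T^{1-2/r}+O(T)$, where $\mu\ge0$ and $r$ is the order of a real critical point of $U$.
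\end{lemma}

Assume that $U$ is not a pure power, so that $r<p$ at every critical point. Since $V$ is a polynomial in $\epsilon$, we may take $\epsilon$ complex. Let $F_\pm$ be the solutions of Eq.~\eqref{eq:F} for which $\psi$ decays at $\pm\infty$, chosen as in (F3). The vectors
\[
\Big(F_\pm(0),\ F_\pm'(0),\ \int_0^{\pm\infty}V'F_\pm\,dx\Big)
\]
are entire in $(\epsilon,\lambda)$. If $U$ is not symmetric, let $\mathcal D\subset\mathbb C^2$ be the set where they are proportional. If $U$ is symmetric, let $\mathcal D$ be the set where their first and third components vanish. In either case $\mathcal D$ is an analytic set. For $\epsilon>0$, its fibre consists of the active $\lambda_n$ with $c_n=0$, and is finite by Proposition~\ref{prop:fast}.

For real $x$ we have $|W^2+W'-x^{2m}|\le\frac12x^{2m}+C(1+|\epsilon|)^{2m}$. Multiplying the equation for $\psi$ by $\bar\psi$ and integrating gives
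\begin{equation}\label{eq:sector}
|\lambda|\le3\Re\lambda+C(1+|\epsilon|)^{2m}\qquad\text{on }\mathcal D .
\end{equation}
Let $\mathcal Z$ be the union of the curves contained in $\mathcal D$, and suppose that $\mathcal Z\neq\emptyset$. By Eq.~\eqref{eq:sector}, it contains no line $\epsilon=\mathrm{const}$. Near each of its points, it is therefore a finite branched cover of the $\epsilon$ plane. We count the points of its fibres with multiplicity.

\emph{The fibres of $\mathcal Z$ are uniformly finite.} We use the subharmonicity argument behind Aupetit's scarcity theorem \cite{aupetit}; see Ref.~\cite{ransford} for the potential theory. Let $\Theta_N(\epsilon)$ be the smallest real part of a sum of $N$ points of the fibre over $\epsilon$, with $\Theta_N=+\infty$ if there are fewer than $N$. By Eq.~\eqref{eq:sector} and the continuity of roots, $\Theta_N$ is continuous with values in $(-\infty,+\infty]$.

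It is also superharmonic. Suppose that a minimising choice at $\epsilon_0$ takes $j$ of the $k$ sheets through some point. Near $\epsilon_0$, the sum of the $j$ smallest real parts on these sheets is at most $j/k$ times the real part of the sum over all $k$ sheets, which is harmonic. So $\Theta_N$ lies locally below a harmonic function that agrees with it at $\epsilon_0$.

Hence $\{\Theta_N=\infty\}$ is either the whole plane or a closed polar set. These sets cover the half-line $\epsilon>0$, which is not a countable union of polar sets. There is thus an $N\ge1$ such that $\Theta_{N+1}\equiv\infty$, while $E=\{\Theta_N=\infty\}$ is polar.

\emph{The sum over a fibre is a polynomial.} Outside $E$, each fibre has exactly $N$ points, and their sum $s(\epsilon)$ is holomorphic. By Eq.~\eqref{eq:sector},
\[
\Re s(\epsilon)\ge-C(1+|\epsilon|)^{2m}.
\]
On any disc, $1/(s+C)$ is bounded and has positive real part if $C$ is large. It extends holomorphically across $E$, and the extension has no zeros by the minimum principle. So $s$ is entire, and the lower bound on $\Re s$ makes it a polynomial, by the Borel--Carath\'eodory inequality.

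\emph{Contradiction.} Each $\lambda_n$ is a simple eigenvalue and is real analytic in $\epsilon\in\mathbb R$ \cite[Ch.~VII]{kato}. For $\epsilon>0$ outside $E$, $s(\epsilon)$ is a sum of $N$ active rates. One choice $n_1,\dots,n_N$ of indices occurs for uncountably many $\epsilon$, and hence gives $s=\sum_i\lambda_{n_i}$ on all of $\mathbb R$. In particular, $s(0)>0$. By Lemma~\ref{lem:low}, along a sequence $T\to0$,
\[
T^{1-2/p}\,s(T^{-1/p})=\sum_{i=1}^N\Lambda_{n_i}(T)=\sum_{i=1}^N\mu_iT^{1-2/r_i}+O(T),\qquad r_i<p .
\]
All the explicit powers of $T$ have exponents smaller than one, so their coefficients on the two sides must agree. The coefficient of $T^{1-2/p}$ is $s(0)$ on the left and zero on the right. This is a contradiction.

Thus $\mathcal D$ contains no curve and is a closed discrete subset of $\mathbb C^2$. Over a compact interval of $\epsilon>0$ it is bounded, by Proposition~\ref{prop:fast}, and therefore finite. This proves Theorem~\ref{thm:main}(i). \qed

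\subsection{Construction of the protocol}\label{sec:protocol}

We use the scaled variables at $T=T_f$ and write $T(t)=T_f[1+\theta(t)]$. Let $u_0=(e^{-V}/Z_V)^{1/2}$ and $P=u_0(u_0+v)$. The Fokker--Planck equation becomes
\begin{equation}\label{eq:v}
\dot v=-Hv+\theta\,b+\theta\,(A^*)^2v,\qquad b=(A^*)^2u_0=-(LV)\,u_0 .
\end{equation}
We solve it in the closed span $\mathcal H\subset L^2(\mathbb R)$ of the active modes $\phi_nu_0$. The components of $b$ are $b_n=\lambda_nc_n/T_f$. If $T_f\notin\mathcal E(U)$, Proposition~\ref{prop:fast} and (F1) imply that the active modes satisfy
\begin{equation}\label{eq:hyp}
\#\{n:\lambda_n\le\lambda\}\le C\lambda^\rho,\qquad
\inf_{k\ne n}|\lambda_k-\lambda_n|\ge c\lambda_n^{-C},\qquad
|b_n|\ge e^{-C\lambda_n^\rho}.
\end{equation}

We have $\|A^*v\|^2=\|Av\|^2+2\int W'v^2$ and $|W'|\le\frac12W^2+C$. With the spectral gap, this gives $\|A^*v\|\le M\|Av\|$ on $\mathcal H$ for some $M$. For $|\theta|\le1/(2M)$, Eq.~\eqref{eq:v} is therefore coercive and has a unique energy solution. The corresponding $P$ has unit mass and finite moments. It stays nonnegative, as one sees by testing with the negative part of $u_0+v$. By the uniqueness of probability solutions \cite[Ch.~9]{BKRS}, it is the law of $X_t$.

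\begin{lemma}\label{lem:local}
Assume Eq.~\eqref{eq:hyp}. There is $c_*>0$ such that, for all small $\delta>0$, every $v(0)\in\mathcal H$ with $\|v(0)\|\le c_*\delta$ is steered to $v(1)=0$ by a smooth $\theta$ with $|\theta|\le\delta$.
\end{lemma}

\begin{proof}
\emph{Linear problem.} Fix $\rho'\in(\rho,1)$ and put $\Pi_n(s)=\prod_{k\ne n}(1-s/\lambda_k)$, with the product over active modes. The counting bound gives $|\Pi_n(s)|\le e^{C|s|^\rho}$. In $\Pi_n(\lambda_n)$ there are $O(\lambda_n^\rho)$ factors with $\lambda_k\le2\lambda_n$, each of modulus at least $c\lambda_n^{-C}$. The product of the other factors is at least $e^{-C\lambda_n^\rho}$. Thus $|\Pi_n(\lambda_n)|\ge e^{-C\lambda_n^{\rho'}}$.

Choose a Gevrey function $\chi\ge0$ with unit integral, compact support in $(0,\frac12)$ and Fourier transform $O(e^{-c|\xi|^{\rho'}})$. For $0<\tau\le1$, let $\chi_\tau(t)=\chi(t/\tau)/\tau$ and
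\[
e_n=\frac{\Pi_n(\partial_t)\chi_\tau}{\Pi_n(\lambda_n)\int e^{-\lambda_nt}\chi_\tau\,dt}.
\]
The numerator is the uniform limit of the finite products applied to $\chi_\tau$. Hence $e_n$ is supported in the support of $\chi_\tau$, and $\int e^{-\lambda_kt}e_n\,dt=\delta_{kn}$. If $v_n$ are the components of $v(0)$, the control
\[
\theta(t)=-\sum_n\frac{v_ne^{-\lambda_n\tau}}{b_n}\,e_n(\tau-t)
\]
takes the solution of $\dot y=-Hy+\theta b$, $y(0)=v(0)$, to $y(\tau)=0$. By Fourier inversion,
\begin{align*}
\|\theta\|_\infty&\le C\|v(0)\|\int e^{C|\xi|^\rho-c|\tau\xi|^{\rho'}}d\xi\ \sum_ne^{C\lambda_n^{\rho'}-\lambda_n\tau/2}\\
&\le K(\tau)\|v(0)\|,\qquad K(\tau)=\exp(C\tau^{-C}).
\end{align*}
Each derivative of $\theta$ obeys the same bound, up to a factor depending on its order.

\emph{Nonlinear problem.} Use this control in Eq.~\eqref{eq:v}, and assume that $|\theta|\le1/(2M)$. The difference $r=v-y$ satisfies
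\[
\frac12\frac{d}{dt}\|r\|^2=-\|Ar\|^2+\theta\langle A^*(r+y),Ar\rangle\le\frac12M^2\theta^2\|Ay\|^2 .
\]
Moreover, $\int_0^\tau\|Ay\|^2dt\le\|v(0)\|^2+C\|\theta\|_\infty^2$. After enlarging the constant in $K$, we obtain $\|v(\tau)\|\le K(\tau)\|v(0)\|^2$.

Repeat this step on consecutive intervals of lengths $\tau_j=1/(2j^2)$, whose sum is less than one. The product $K_*=\prod_{j\ge1}K(\tau_j)^{2^{-j}}$ is finite. Take $c_*=K_*^{-2}$ and $\delta<\min\{1,1/(2M)\}$. By induction, the control in step $j$ is at most $\delta^{2^{j-1}}$, and after that step
\[
\|v\|\le\Big(\|v(0)\|\prod_{i\le j}K(\tau_i)^{2^{-i}}\Big)^{2^j}\le\delta^{2^j}.
\]
So $v$ vanishes at time $\sum_j\tau_j$, and we set $\theta=0$ afterwards. All derivatives of $\theta$ tend to zero at that time, so $\theta$ is smooth.
\end{proof}

To prove Theorem~\ref{thm:main}(ii), first hold the bath at $T_f$. By (F2), after one unit of time we have $v\in\mathcal H$ and $\|v\|\le C$, with $C$ independent of $T_0$. From then on, $\|v\|$ decays at least at the slowest active rate. Choose $\delta$ small enough to respect the temperature bounds, wait until $\|v\|\le c_*\delta$ is guaranteed, and apply Lemma~\ref{lem:local}. \qed

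\subsection{Higher dimensions}

The $d$ uncoupled directions of Ref.~\cite{PPP} can all be made anharmonic.

\begin{corollary}\label{cor:d}
Let $U_1,\dots,U_d$ be polynomial traps and $T_f\notin\bigcup_i\mathcal E(U_i)$. For almost all widths $(a_1,\dots,a_d)\in(0,\infty)^d$, the conclusion of Theorem~\ref{thm:main}(ii) holds for $U=\sum_iU_i(x_i/a_i)$.
\end{corollary}

\begin{proof}
The coordinates remain independent, so we have Eq.~\eqref{eq:v} on a direct sum of $d$ spaces, with a common unit of time. The rates are $\Lambda^{(i)}_n/a_i^2$, and the overlaps do not depend on the widths. Only the separation condition in Eq.~\eqref{eq:hyp} needs checking. For $i\ne j$, the sets of $q>0$ with $|\Lambda^{(i)}_n-q\Lambda^{(j)}_k|<(nk)^{-2}$ have summable measures. By the Borel--Cantelli lemma, for almost every $q=a_i^2/a_j^2$ all these differences are at least $c(nk)^{-2}$. The rest of the proof is unchanged.
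\end{proof}

\section{Optimal thermal protocols}\label{sec:optimal}

\begin{theorem}\label{thm:optimal}
Let $U$ be a polynomial trap.
\begin{enumerate}
\item[(i)] No protocol consisting of finitely many constant stages makes the connection.
\item[(ii)] If $t^*<\infty$, in particular if $T_f\notin\mathcal E(U)$, some protocol makes the connection in time $t^*$. No such protocol is constant on an interval $(t^*-\tau,t^*)$.
\item[(iii)] Let $T_f\notin\mathcal E(U)$, and let $\phi$ be the slowest active mode at $T_f$, with rate $\Lambda$. If $\int\phi\,\pi_{T_0}dx\ne0$ and the bounds are $T_f\pm\delta$, then $t^*=\Lambda^{-1}\ln(1/\delta)+O(1)$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that a connection ends with a stage at constant temperature $T_1$. If $T_1=0$, the final law has compact support, because the gradient flow maps the line into a bounded interval in any positive time. So $T_1>0$. By (F2), $\pi_{T_f}/\pi_{T_1}$ is bounded above and away from zero, which forces $T_1=T_f$. The semigroup at $T_f$ is injective on $L^2(\pi_{T_f})$. The law was therefore $\pi_{T_f}$ throughout that stage and, by continuity, at its beginning. The stage can thus be deleted. This proves (i) and the second assertion of (ii).

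For existence, take connecting protocols $T_j$ with durations decreasing to $t^*$, and extend them by $T_f$. A subsequence converges weakly-$*$ to a protocol $T$. Realise the noises as $B(2\int_0^tT_j\,ds)$, with a single Brownian motion. They converge locally uniformly, and so do the solutions of the Langevin equation. Hence $T$ makes the connection in time $t^*$.

The upper bound in (iii) follows from the construction in Sec.~\ref{sec:protocol}. For the lower bound,
\[
\frac{d}{dt}\mathbb E\phi(X_t)=-\Lambda\,\mathbb E\phi(X_t)+(T-T_f)\,\mathbb E\phi''(X_t).
\]
The function $\phi$ is bounded by (F2). In scaled variables, $\phi'=\lambda e^{V}\int_x^{\pm\infty}\phi e^{-V}$, so $V'\phi'$ and $\phi''=V'\phi'-\lambda\phi$ are bounded too. Since $\mathbb E\phi(X_{t^*})=0$, we get $|\mathbb E\phi(X_0)|\,e^{-\Lambda t^*}\le C\delta$.
\end{proof}

Thus, if a brachistochrone is bang-bang, its switching times accumulate at $t^*$.

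\section{Almost harmonic traps}\label{sec:almost}

For a harmonic trap, $t^*$ is finite \cite{PPP}. Here we show that this time need not describe traps that are arbitrarily close to harmonic. In each case, the obstruction is a quantity that no protocol can change.

\subsection{One-dimensional case}

\begin{theorem}\label{thm:1d}
Let $U=kx^2/2+gx^p/p$, with $k>0$ and $p\ge4$ even. Fix $T_0$, $T_f$ and the bounds. Then $t^*$ is finite for all $g>0$ outside a set with no accumulation point in $(0,\infty)$, and $t^*\to\infty$ as $g\to0^+$.
\end{theorem}

\begin{proof}
We may take $k=1$. Rescaling $x$ turns $g$ into $1$ and multiplies all temperatures by $g^{2/(p-2)}$. The first assertion thus follows from Theorem~\ref{thm:main}.

Suppose that connections exist within a fixed time $\bar t$ along a sequence $g=\varepsilon^{m-1}\to0$. Extend each protocol by $T_0$ for $t<0$ and by $T_f$ after arrival, so that the state is stationary outside $[0,\bar t]$.

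\emph{Limit of the cumulants.} Each moment of $X_t$ is bounded uniformly in $t$ and $g$, and the odd ones vanish. The formal series $K=\ln\mathbb Ee^{\xi X_t}=\sum_j\kappa_j\xi^j/j!$ satisfies
\[
\partial_tK=T\xi^2-\xi\,\partial_\xi K-g\,\xi\,e^{-K}\partial_\xi^me^K .
\]
Thus $\dot\kappa_j+j\kappa_j-2T\delta_{j2}$ is a linear combination of terms $g\kappa_{n_1}\cdots\kappa_{n_l}$, with $l\le m$ and $\sum_in_i=m+j-1$. Give $\kappa_n$ the weight $n-2$ and $g$ the weight $m-1$. Such a term then has weight $j-2+2(m-l)$. Integrating from $t=-\infty$, the bounds $\kappa_j=O(\varepsilon^{\min(N,j-2)})$ for all even $j$ imply the same bounds with $N+1$. They hold for $N=0$, so $\kappa_j=O(\varepsilon^{j-2})$.

Each coefficient of $\varepsilon(\partial_\xi K)(t,\xi/\varepsilon)$ is therefore uniformly bounded and Lipschitz in $t$. Along a subsequence, these coefficients converge to those of a formal series $Y(t,\xi)$, and the protocols converge weakly-$*$ to some $T\geq0$. Only the terms with $l=m$ survive, which gives
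\begin{equation}\label{eq:HJ}
\partial_tY+\partial_\xi\big[\xi(Y+Y^m)\big]=2T\xi .
\end{equation}
By stationarity, $Y+Y^m=T_0\xi$ at $t=0$, and $Y+Y^m=T_f\xi$ at $t=\bar t$.

The equations for the coefficients of $Y$ are triangular, so their solution is unique. It is thus the Taylor series of the analytic solution built near $\xi=0$ from the characteristics $\dot Y=2T\xi-Y-Y^m$, $\dot\xi=\xi(1+mY^{m-1})$. The substitution $(Y,\xi)=e^{i\pi/(m-1)}(y,\eta)$ turns these into the real Hamiltonian system
\begin{equation}\label{eq:ham}
\dot y=2T\eta-y+y^m,\qquad \dot\eta=\eta\,(1-my^{m-1}).
\end{equation}
Let $\Gamma_T$ be the arc $T\eta=y-y^m$, $0\le y\le1$. Its endpoints are fixed points of Eq.~\eqref{eq:ham}. We have shown that the points of $\Gamma_{T_0}$ near the origin arrive on $\Gamma_{T_f}$ at time $\bar t$.

\emph{The whole arc arrives.} Suppose that the trajectories from $\Gamma_{T_0}$ with $0<y(0)<y_*\le1$ exist up to time $\bar t$. By analyticity in $y(0)$, they all end on the curve $T_f\eta=y-y^m$. Since $y$ and $\eta$ stay positive, $y(\bar t)<1$. The region $y\ge1$, $\eta\ge0$ is forward invariant, so $y<1$ throughout. Also, $\eta\le\eta(0)e^{\bar t}$. These bounds are uniform, so the trajectory from $y_*$ and its neighbours also exist up to $\bar t$. Hence the flow maps all of $\Gamma_{T_0}$ onto $\Gamma_{T_f}$.

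\emph{The area is conserved.} On the moving arc, Eq.~\eqref{eq:ham} and integration by parts give $\frac{d}{dt}\int\eta\,dy=[T\eta^2]=0$, because $\eta=0$ at both ends. But $\int_{\Gamma_T}\eta\,dy=(\frac12-\frac1p)/T$. So $T_0=T_f$, a contradiction.
\end{proof}

\subsection{Two-dimensional case}

\begin{theorem}\label{thm:2d}
Let $U=\frac12(k_1x^2+k_2y^2+gx^2y^2)$, with $k_1,k_2,g>0$. No bounded protocol connects two different equilibrium states in finite time.
\end{theorem}

\begin{proof}
Suppose that a protocol makes the connection in time $t_f$. For $0\le\delta\le1$, let $z_\delta$ solve the variance equation of the harmonic problem,
\[
\dot z_\delta=-2k_2z_\delta+2T,\qquad z_\delta(0)=T_0/k_2+\delta .
\]
Put $\beta=1/(2z_\delta)$, which is bounded above and away from zero on $[0,t_f]$. For small $|\alpha|$, define
\[
\Psi_{\alpha,\delta}(t,x,y)=\exp\big[\beta(t)(y^2-x^2)+\alpha x^2\big].
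\]
Let $L_t=T\nabla^2-\nabla U\cdot\nabla$. A direct computation, in which the terms in $y^2$ cancel, gives
\begin{equation}\label{eq:Psi}
(\partial_t+L_t)\Psi=\big[2\alpha T+r(t)x^2-2\alpha g\,x^2y^2\big]\Psi ,
\end{equation}
with $r$ bounded uniformly in $\alpha$ and $\delta$. Let $\alpha\ne0$. When $|y|$ exceeds a constant depending on $\alpha$, the last term dominates $r(t)x^2$. For smaller $|y|$, the function $x^2\Psi$ is bounded.

For $\alpha>0$, the right side of Eq.~\eqref{eq:Psi} is thus at most $2\alpha T_{\max}\Psi+C_\alpha$. For $\delta>0$, It\^o's formula and Fatou's lemma give
\begin{equation}\label{eq:up}
\mathbb E\Psi_{\alpha,\delta}(t_f)\le e^{2\alpha T_{\max}t_f}\,\mathbb E\Psi_{\alpha,\delta}(0)+C_\alpha<\infty,
\end{equation}
and the same bound holds at stopping times before $t_f$. For $\alpha<0$, the right side of Eq.~\eqref{eq:Psi} is at least $2\alpha T_{\max}\Psi-C_\alpha$, and we get
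\begin{equation}\label{eq:down}
\mathbb E\Psi_{\alpha,\delta}(t_f)\ge e^{2\alpha T_{\max}t_f}\,\mathbb E\Psi_{\alpha,\delta}(0)-C_\alpha
\end{equation}
for small $\delta>0$. To justify Eq.~\eqref{eq:down}, stop the process on leaving a large disc. The ratio $\Psi_{\alpha,\delta}/\Psi_{|\alpha|,\delta/2}$ tends to zero at spatial infinity, uniformly in $t$, when $\delta$ is small compared with $|\alpha|$. By Eq.~\eqref{eq:up}, the contribution of the stopped paths vanishes as the disc grows.

Now consider the average of $e^{\beta(y^2-x^2)+\alpha x^2}$ in the state $\pi_T$, and put $\omega=k_2/(2T)-\beta$. Integration over $x$ shows that it equals
\[
\frac{\sqrt{2\pi T}}{Z(T)}\int\frac{e^{-\omega y^2}\,dy}{\sqrt{k_1+2T(\beta-\alpha)+gy^2}}
\ \sim\ \frac{\sqrt{2\pi T/g}}{Z(T)}\,\ln\frac1\omega\qquad(\omega\to0^+).
\]
It is finite exactly when $\omega>0$. At $t=0$, we have $\omega\asymp\delta$. At $t=t_f$, the average is finite for all $\delta>0$ by Eq.~\eqref{eq:up}, and diverges as $\delta\to0$ by Eq.~\eqref{eq:down}. Therefore $z_0(t_f)=T_f/k_2$, and again $\omega\asymp\delta$.

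Divide Eqs.~\eqref{eq:up} and \eqref{eq:down} by $\ln(1/\delta)$. Let $\delta\to0$, and then $\alpha\to0$ from the appropriate side. The result is
\[
\frac{Z(T_0)}{\sqrt{T_0}}=\frac{Z(T_f)}{\sqrt{T_f}} .
\]
However, $Z(T)/\sqrt T=\sqrt{2\pi}\int e^{-k_1x^2/(2T)}(k_2+gx^2)^{-1/2}dx$ is strictly increasing in $T$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Finite-time thermal connections do not rely on Gaussian statistics. On the line, they exist in every polynomial trap for all but a discrete set of targets. Two other features of the harmonic solution are lost. Finitely many bangs never suffice, and the harmonic minimum time is not recovered as the term $gx^p$ is switched off. The jump found in Ref.~\cite{PPP} for a weak anisotropy thus has an infinite counterpart for a weak anharmonicity. Theorem~\ref{thm:2d} also shows that Theorem~\ref{thm:main} cannot extend to all confining polynomials in the plane. These statements concern exact arrival, and do not rule out fast approximate protocols.

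Several questions remain open. First, we have not decided whether exceptional targets can be reached. For the double well $U=x^4/4-x^2/2$, applying the generator to $x^2$ gives $8c_n=(\Lambda_n-2)\int x^2\phi_n\pi_T\,dx$. Any temperature at which an even rate equals $2$ is therefore exceptional, and quadratic effects such as those of Ref.~\cite{BM} become relevant there. Second, we have not proved that the anharmonic brachistochrone is bang-bang. Third, the proof of Theorem~\ref{thm:1d} gives no rate of divergence. Finally, coupled traps that grow faster than quadratically in every direction are not covered by our results.

\appendix

\section{Overlap of the energy with the fast modes}\label{app:fast}

We prove Proposition~\ref{prop:fast} by estimating $\int V'F\,dx$ in Eq.~\eqref{eq:norm}. Let $\lambda=\lambda_n\to\infty$, and set
\[
a=\frac\pi m,\qquad \ell=\lambda^{1/(2m)},\qquad h=\ell^{-p}=\lambda^{-\rho},\qquad R=\lambda^{1/(m-1)} .
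\]
Put $x=\ell z$ and $w(z)=\ell^{-m}W(\ell z)$. Then $R/\ell\to\infty$, $w\to z^m$ coefficientwise, $V/2=h^{-1}\int_0^zw$, and
\begin{equation}\label{eq:semi}
h^2\psi_{zz}+q\psi=0,\qquad q=1-w^2-hw' .
\end{equation}
All the estimates below are uniform for $T$ in compact subsets of $(0,\infty)$.

\subsection{The contour}

On the unit disc and the sector $0<\arg z<a$, take the branch of $\sqrt{1-z^{2m}}$ that equals $1$ at the origin. It behaves as $-iz^m$ at infinity in the sector. Define
\[
\zeta(z)=\int_0^z\sqrt{1-s^{2m}}\,ds,\qquad \sigma_0(z)=z^m-i\sqrt{1-z^{2m}},
\]
and put $I=\zeta(1)$ and $J=I\tan(a/2)$. Since $m\ge3$ and $\sqrt{1-u}\ge1-u/2-u^2/2$ on $[0,1]$, we have $I\ge1-\frac1{14}-\frac1{26}>0.89$. Therefore
\begin{equation}\label{eq:margin}
I\sin a-J=I\cos a\tan(a/2)>1/p .
\end{equation}
Indeed, the middle expression exceeds $0.256$ for $m=3$, and $1.1/m$ for $m\ge5$.

Choose $r_*<1$ close to $1$, and then $\vartheta<a$ close to $a$, so that $z_*=r_*e^{i\vartheta}$ has the following properties.
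\begin{itemize}
\item[(a)] $\vartheta>\pi/(2m-2)$ and $\Re z_*<\cos a$.
\item[(b)] $D=\Im\zeta(z_*)$ satisfies $J+1/p<D<I\sin a$.
\item[(c)] $\Re(z\sigma_0)\le-c|z\sigma_0|$ for $z=re^{i\vartheta}$, $r\ge r_*$.
\end{itemize}
Property (b) follows from Eq.~\eqref{eq:margin} and $\zeta(re^{ia})=e^{ia}\zeta(r)$ for $r\le1$. For (c), note that $z^m\sigma_0$ is continuous and nonzero on $\{a/2\le\arg z\le a,\ \frac12\le|z|\le\infty\}$. It is positive for $\arg z=a$, $|z|\ge1$, where $z\sigma_0$ thus has argument $a-\pi$.

The level set $\Im\zeta=D$ contains an arc $\Gamma$ from $-\bar z_*$ to $z_*$ inside the open unit disc. To see this, consider $\frac{d}{d\varphi}\Im\zeta(e^{i\varphi})=\Re\big(e^{i\varphi}\sqrt{1-e^{2im\varphi}}\big)$ on an interval $(ja,(j+1)a)\subset(0,\pi)$. The argument of the number in parentheses increases within $(-\pi/4,5\pi/4)$, so the minimum of $\Im\zeta$ is at an endpoint. As $\zeta(e^{ija})=Ie^{ija}$, we get $\Im\zeta(e^{i\varphi})\ge I\sin a>D$ for $a\le\varphi\le\pi-a$. On vertical segments in the disc, $\Im\zeta$ vanishes at the real axis and increases strictly, because $\Re\zeta'>0$. By (a) and symmetry, $\Gamma$ is a graph over $[-\Re z_*,\Re z_*]$.

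\subsection{The solution normalised at infinity}

Let $\Omega=\{a/2\le\arg z\le\vartheta\}\cup\{|z|\ge r_0,\ 0\le\arg z\le a/2\}$, with $r_0$ large and the origin included. Join each point of $\Omega$ to infinity as follows. In the first set, follow the ray $\arg z=\vartheta'$, on which $\arg d\zeta\in[\vartheta',p\vartheta'-\pi/2]$. In the second set, follow the half-line of direction $e^{ipa/2}$ in the $z^p$ plane, on which $\arg d\zeta$ is close to $a/2$.

In both cases $\arg d\zeta$ stays in a compact subset of $(0,\pi)$, and $q/(1-z^{2m})\to1$ uniformly. So $\Im\int\sqrt q\,dz$ increases along these paths. They all end in the sector $j=1$ of (F3), and $\int|q^{-1/4}(q^{-1/4})''||dz|$ is bounded on them. The Liouville--Green theorem \cite[Ch.~6, Thm.~11.1]{olver} then shows that the solution decaying in that sector satisfies, uniformly in $\Omega$,
\begin{equation}\label{eq:LG}
\psi=\mathrm{const}\cdot q^{-1/4}e^{\frac ih\int_0^z\sqrt q}\,[1+O(h)],\qquad h\psi_z=i\sqrt q\,\psi\,[1+O(h)] .
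\end{equation}

Let $\sigma=w-i\sqrt{1-w^2}$, which equals $(2w)^{-1}[1+O(|z|^{-2m})]$ for large $z$. We have $h^{-1}(w-i\sqrt q)+q'/(4q)=h^{-1}\sigma+O((1+|z|)^{-2})$. We can therefore normalise $G=e^{-V/2}\psi$, which solves the first equation in \eqref{eq:F}, so that it tends to $1$ at infinity in $\Omega$. Then
\begin{equation}\label{eq:G}
G(\ell z)=\exp\Big[\frac1h\int_z^\infty\sigma\,ds+O\Big(h+\frac1{1+|z|}\Big)\Big],\qquad z\in\Omega .
\end{equation}
Let $\tilde G$ be the same object for the mirror potential $\tilde V(x)=V(-x)$. We need two consequences of Eq.~\eqref{eq:G}.

\emph{The outer integral.} Let $x_*=\ell z_*$. Integrate from $x_*$ along the ray to $Re^{i\vartheta}$, and then along the circle to $R$. By (c) and $\sigma/\sigma_0\to1$, $G$ is bounded on this path. For $y\ne0$ with $0\le\arg y\le\vartheta$, we have $G(Ry)\to\exp[y^{1-m}/(2m-2)]$ locally uniformly. Dominated convergence gives
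\begin{equation}\label{eq:outer}
R^{-p}\,\Im\int_{x_*}^RV'G\,dx\ \longrightarrow\ \kappa=\Im\int_0^12y^me^{y^{1-m}/(2m-2)}dy ,
\end{equation}
where the last path leaves the origin in the direction $\vartheta$. By (a), the substitution $u=y^{1-m}/(2m-2)$ turns it into the lower half of Hankel's contour. With $\nu=p/(p-2)$, this yields
\[
\kappa=-\frac{2\pi}{p\,(2m-2)^{\nu}\,\Gamma(\nu)}\ne0 .
\]
The same limit holds for $\tilde V$ and $\tilde G$.

\emph{The value at the origin.} We have $\ln|G(0)|=h^{-1}\Re\mathcal J(w)+O(1)$, where $\mathcal J(w)=\int_0^\infty\sigma\,dz$ is taken along $z=re^{ia/2}$. This is a smooth function of the lower coefficients of $w$ near $w=z^m$. On this ray, $\sigma_0=-i(\sqrt{1+r^{2m}}-r^m)$, so $\mathcal J(z^m)$ is a positive multiple of $-ie^{ia/2}$. Moving the ray to the real axis gives $\Im\mathcal J(z^m)=-I$. Hence $\Re\mathcal J(z^m)=J$, and
\begin{equation}\label{eq:G0}
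|G(0)|=e^{(J+o(1))/h}.
\end{equation}
At $w=z^m$, the derivative of $\mathcal J$ with respect to the coefficient of $z^j$ is
\[
\partial_j\mathcal J=e^{i(j+1)a/2}\int_0^\infty r^j\Big(1-\frac{r^m}{\sqrt{1+r^{2m}}}\Big)dr .
\]
Its real part is positive for $0\le j\le m-2$. If $U$ is not symmetric, let $w_jx^j$ be the leading term of the even part of $W$, so that $w_j\ne0$ and $0\le j\le m-3$. Reflection changes the sign of the even part only. The mean value theorem gives
\begin{equation}\label{eq:ratio}
\ln\big|G(0)/\tilde G(0)\big|=2w_j\ell^{j+1}\big[\Re\partial_j\mathcal J+o(1)\big]+O(1)\ \longrightarrow\ \pm\infty .
\end{equation}

\subsection{Matching the two sides}

Put $G_+=G$ and $G_-(x)=\overline{\tilde G(-\bar x)}$. Both solve the first equation in \eqref{eq:F}, and $G_\pm\to1$ as $x\to\pm\infty$. Regard $\psi_\pm=e^{V/2}G_\pm/G_\pm(0)$ as functions of $z$. By Eq.~\eqref{eq:LG},
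\[
\psi_\pm(0)=1,\qquad h\psi_\pm'(0)=i+o(1).
\]
On the real line, the real and imaginary parts of either $G_\pm$ are therefore a basis of solutions. Since $F\to0$ at both ends,
\[
F=\alpha_+\Im G_+=\alpha_-\Im G_-
\]
with real $\alpha_\pm\ne0$. Let $\beta_\pm=\alpha_\pm G_\pm(0)$.

For a solution of Eq.~\eqref{eq:semi}, write $[\psi]=|\psi|+|h\psi'|$. The combinations $y_\pm=h\psi'\pm i\zeta'\psi$ satisfy $hy_\pm'=\pm i\zeta'y_\pm+o(1)[\psi]$ on compact subsets of the open unit disc. By Gr\"onwall's inequality, along a fixed arc in that disc, $[\psi]$ changes at most by the factor
\begin{equation}\label{eq:gronwall}
\exp\Big\{\frac1h\Big(\int|d\Im\zeta|+o(1)\Big)\Big\}.
\end{equation}
By Eq.~\eqref{eq:LG}, $[\psi_+]$ at $z_*$ and $[\psi_-]$ at $-\bar z_*$ both equal $e^{-(D+o(1))/h}$. By Eq.~\eqref{eq:gronwall}, the same bound holds for $[\psi_+]$ along all of $\Gamma$. Evaluating the Wronskian at $-\bar z_*$, we find
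\[
\omega=h\psi_+'(0)-h\psi_-'(0),\qquad |\omega|\le e^{-(2D+o(1))/h}.
\]

The solution $\chi=\beta_+\psi_+-\beta_-\psi_-$ is real on the real line, and $h\chi'(0)=\chi(0)\,h\psi_-'(0)+\beta_+\omega$. Taking imaginary parts gives $[\chi](0)\le C|\beta_+\omega|$. In particular, $\beta_-/\beta_+\to1$. On the segment from $0$ to $-\bar z_*$, $\Im\zeta$ increases from $0$ to $D$. So Eq.~\eqref{eq:gronwall} gives $|\chi|\le|\beta_+|e^{-(D+o(1))/h}$ there.

Use $G_+$ on $(0,R)$ and $G_-$ on $(-R,0)$. Cauchy's theorem gives
\begin{align*}
\int_{-R}^RV'F\,dx={}&\Im\Big\{\int_0^{-\bar x_*}V'(\alpha_+G_+-\alpha_-G_-)\,dx+\alpha_+\int_{\ell\Gamma}V'G_+\,dx\Big\}\\
&+\alpha_+\Im\int_{x_*}^RV'G\,dx+\alpha_-\Im\int_{x_*}^R\tilde V'\tilde G\,dx .
\end{align*}
For $|z|\le1$, we have $|e^{-V/2}|\le e^{(1/p+o(1))/h}$. With Eq.~\eqref{eq:G0}, the expression in braces is at most $|\alpha_+|e^{(J+1/p-D+o(1))/h}$. By (b), this is $o(|\alpha_+|)$.

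For real $|x|\ge2\ell$, we have $W^2+W'-\lambda\ge1$. The modulus of the eigenfunction $\psi=e^{V/2}F$ thus decreases outwards there, at least at unit exponential rate. The tails $|x|>R$ contribute at most $2|F(R)|+2|F(-R)|=O(|\alpha_+|+|\alpha_-|)$. By Eq.~\eqref{eq:outer},
\begin{equation}\label{eq:final}
\int_{-\infty}^\infty V'F\,dx=\kappa R^p\big[\alpha_++\alpha_-+o(|\alpha_+|+|\alpha_-|)\big].
\end{equation}

The two leading terms cannot cancel. For an active mode of a symmetric trap, $F$ is odd and $\tilde G=G$, so $\alpha_-=\alpha_+$. If the trap is not symmetric, $\beta_-/\beta_+\to1$ and Eq.~\eqref{eq:ratio} show that $|\alpha_-/\alpha_+|$ tends to zero or to infinity. In both cases, $|\int V'F\,dx|\ge|\alpha_+|$ for large $\lambda$.

Finally, $\psi=\Im(\beta_+\psi_+)$ on the real line. Gr\"onwall's inequality for Eq.~\eqref{eq:semi} gives $|\psi|\le|\beta_+|e^{C/h}$ for $|x|\le2\ell$, and $\psi$ decays exponentially beyond. The normalisation \eqref{eq:norm} therefore forces $|\beta_+|\ge e^{-C/h}$. By Eq.~\eqref{eq:G0}, also $|\alpha_+|\ge e^{-C/h}$. Since $1/h=\lambda^\rho$, Eq.~\eqref{eq:norm} gives $|c_n|\ge e^{-C\lambda^\rho}$. \qed

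\section{Relaxation rates at low temperature}\label{app:low}

We prove Lemma~\ref{lem:low}. The rate $\Lambda_n$ is an eigenvalue of $H_T=-T\partial_x^2+U'^2/(4T)-U''/2$. Let $u$ be its normalised eigenfunction. Near a critical point $x_c$ of order $r$, put $x=x_c+\eta y$ with $\eta=T^{1/r}$. Then
\[
H_T=T^{1-2/r}(-\partial_y^2+w_\eta^2-w_\eta'),\qquad w_\eta=w_0+\eta w_1+\cdots,
\]
where $w_0=b_0y^{r-1}$ with $b_0\ne0$, $w_1=b_1y^r$, and the sum is finite. The min--max principle, with fixed test functions of $y$, shows that $\mu_T=T^{2/r-1}\Lambda_n$ is bounded. This holds for each critical point.

In particular, $\Lambda_n$ is bounded. Since $|U''|\le C(1+U'^2)$, the identity $\langle u,H_Tu\rangle=\Lambda_n$ gives $\int U'^2u^2dx=O(T)$. The mass of $u$ thus concentrates at the critical points. Along a subsequence, one of them carries a fixed positive fraction of it. We work at that point and normalise $u$ in $L^2(dy)$.

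For small $\delta$ and large $y_0$, we have $w_\eta^2-w_\eta'-\mu_T\ge1$ on $y_0\le|y|\le3\delta/\eta$. Every unit interval contains a point where $|u|\le1$. The maximum principle then gives $|u|\le Ce^{-|y|}$ for $y_0+1\le|y|\le\delta/\eta$. Cut $u$ off smoothly in $\delta/(2\eta)\le|y|\le3\delta/(4\eta)$, where $u$ and, by the equation, $u'$ are exponentially small. The resulting function $\tilde u$ satisfies, in $L^2$,
\[
(H_0+\eta H_1-\mu_T)\tilde u=O(\eta^2),\qquad H_1\tilde u=O(1),\qquad \|\tilde u\|\ge c .
\]
Here $A_0=\partial_y+w_0$, $H_0=A_0^*A_0$ and $H_1=2w_0w_1-w_1'$.

The operator $H_0\geq0$ has simple discrete spectrum. Along a further subsequence, $\mu_T=\mu+O(\eta)$ for one of its eigenvalues $\mu$, and $\tilde u$ is within $O(\eta)$ of a multiple of the normalised eigenfunction $u_\mu$. Taking the scalar product with $u_\mu$ yields
\[
\mu_T=\mu+\eta\langle u_\mu,H_1u_\mu\rangle+O(\eta^2).
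\]

The first-order term vanishes. For even $r$, this is because $u_\mu^2$ is even and $H_1$ is odd. For odd $r$, let $\mathcal R$ be the reflection $y\to-y$. As $w_0$ is even, $(\mathcal RA_0)^2=H_0$, so $(A_0u_\mu)(y)$ is a multiple of $u_\mu(-y)$. Thus $\langle u_\mu,H_1u_\mu\rangle=2\langle w_1u_\mu,A_0u_\mu\rangle$ is a multiple of $\int y^ru_\mu(y)u_\mu(-y)\,dy=0$.

Hence $\Lambda_n=T^{1-2/r}[\mu+O(T^{2/r})]=\mu T^{1-2/r}+O(T)$. \qed

\end{document}
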